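# Sharp Decorrelation Exponents for Honest Random Forest Estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

Li showed that, under a stability condition on the splits, the estimates of an honest random forest at two fixed points are asymptotically independent. We determine how slowly their correlation can vanish. We consider honest, regular, random-split trees with bounded leaf size, grown on subsamples of size $s$ out of $n$, in fixed dimension $p\ge2$, with a Lipschitz density and regression function. Up to logarithmic factors, the largest possible correlation at two distinct interior points is $s^{-2b}$ when splits use only the features, and $s^{-b}+s/n$ under sample splitting. The exponent $b<1/p$ is explicit and does not depend on the distance between the points. For feature-only splits with Li's randomization, and for $n\le s^{3/2-b}$, stability improves the rate by exactly one factor of $s/n$. The extremal trees are tailored to the test points, but the same mechanism operates in the ordinary median forest. For that forest, with uniform features and a smooth regression function, we compute the leading term of the covariance at almost every pair of points on a median hyperplane.

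## 1 Introduction

A random forest [1] estimates a regression function by averaging trees grown on subsamples of the data. Wager and Athey [11] proved that its estimate $\mathrm{RF}(x)$ at one point is asymptotically normal when the trees are honest, balanced and partly random. Many applications compare two points, for instance two subpopulations. The variance of $\mathrm{RF}(x)-\mathrm{RF}(\bar x)$ then involves a covariance, about which pointwise theory is silent.

Li [6] showed that this covariance is asymptotically negligible when random splits are frequent and one observation has very little effect on the choice of a split. His bound is of order $s^{-\epsilon}$ for some $\epsilon>0$, and it concerns the Hájek projection of the forest. He also proposed, as a heuristic, that the correlation is governed by the overlap between the leaves of $x$ and $\bar x$, so that it falls quickly with distance.

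This paper asks what the best possible exponent is. The table gives the answer for the correlation of the forest itself, up to powers of $\log s$.

| Class of trees | Worst-case correlation |
|---|---|
| Splits use only the features | $s^{-2b}$ |
| Splits may use the responses of half the subsample | $s^{-b}+s/n$ |
| Feature-only and stable, with Li's randomization and $n\le s^{3/2-b}$ | $(s/n)\,s^{-2b}$ |

Here $s^{-b}$ is the worst-case expected diameter of a leaf, and $b$ solves equation (2) below. The exponent is small. It is always less than $1/p$, and for the tuning parameters in Li's simulations $2b<0.0015$.

None of these rates comes from leaf overlap. A single data-dependent decision can shift the conditional bias at $x$ and at $\bar x$ together, each by about $s^{-b}$, however far apart the points are. This gives the first row. Under sample splitting, the noise near $\bar x$ can steer the leaf of $x$, which halves the exponent. Stability removes the first-order part of the shared decision. It leaves the second-order part, which the Hájek projection does not see.

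Our extremal trees depend on the test points, so we also study a standard algorithm. In the median forest with uniform features, almost any two points whose first coordinate equals $1/2$ have correlation of order $s^{2\log_2(1-1/(2p))}$, up to logarithms. This requires a smooth regression function with nonzero first partial derivative at both points. In ten dimensions the rate is about $s^{-0.15}$.

The closest earlier work is [6]. Peng, Coleman and Mentch [9] give rates of normal approximation at a single point. Shi, Bhattacharjee, Balasubramanian and Polonik [10] give multivariate rates for forests without subsampling, after standardizing by the true covariance matrix. O'Connell [8] studies the covariance between two trees at the same point. We know of no earlier lower bound on the correlation at two distant points.

Several of our tools are borrowed. The variance lower bound follows Lin and Jeon [7] and [11], and the comparison of counts with volumes follows Wager and Walther [12]. The device of averaging the leaf diameter over the randomization before squaring comes from Klusowski [5], whose bias bounds for centered and median forests contain the exponent $2\log_2(1-1/(2p))$. Bühlmann and Yu [2] analyzed the instability of a bagged prediction at an estimated threshold. Our examples use that instability to couple distant points.

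Section 2 describes the model. Section 3 gives the worst-case rates, Section 4 treats the median forest, and Section 5 concludes. The appendix contains the proofs of the propositions and of Theorem 2.

## 2 Model Setup and Assumptions

### 2.1 Trees and Forests

We observe IID pairs $Z_i=(X_i,Y_i)\in[0,1]^p\times\mathbf R$ for $1\le i\le n$, with $p\ge2$ fixed. Put $m(z)=\mathbf E(Y\mid X=z)$.

A tree receives $s$ observations and auxiliary randomness $\xi$, and recursively divides the cube by axis-aligned splits. The splitting rule may consult the whole subsample, but not its ordering. A splitting hyperplane may be assigned to either child. The prediction at $x$ is $\sum_i w_i(x)Y_i$, where the weights are uniform on the *estimation points* in the leaf of $x$.

Write $T(x)$ for this prediction averaged over $\xi$. For a symmetric kernel $F$, let $UF$ be its average over all subsamples of the appropriate size. The forest is
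$$\mathrm{RF}(x)=UT(x).$$

### 2.2 Discussion of the Assumptions

**Assumption 1 (Honesty).** The tree is of one of two types. In a *feature-only* tree, all $s$ observations are estimation points and the splits do not use the responses. In a *double-sample* tree, $s$ is even and the subsample is divided uniformly at random into halves $\mathcal I$ and $\mathcal J$. The estimation points are those of $\mathcal I$, and the splits do not use their responses.

**Assumption 2 (Random Splits).** Each node tosses a fresh coin with heads probability $\delta\in(0,1]$. On heads the splitting coordinate is *forced*. In the *cyclic* scheme, successive heads along a path force the coordinates in rotation. In the *uniform* scheme, each head forces a fresh uniformly random coordinate.

**Assumption 3 (Regularity).** Each child receives at least a fraction $\alpha$ of its parent's estimation points. Each leaf has between $k$ and $2k-1$ of them. The constants satisfy $0<\alpha\le k/(2k+1)$, so that halving a node is always allowed.

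**Assumption 4 (Distribution).** For a fixed $\Lambda\ge2$, the density of $X$ and the function $m$ are $\Lambda$-Lipschitz. The density and $\operatorname{Var}(Y\mid X)$ take values in $[1/\Lambda,\Lambda]$.

The cyclic scheme is that of [6], and the uniform scheme is that of [11]. Our density condition is stronger than Li's, which asks only for upper and lower bounds. On the other hand, we do not require predetermined candidate splits. Stability and the condition $\delta>1-\alpha$ enter only where stated.

### 2.3 The Exponent

Fix a coordinate $j$ and follow the coins along the path to a point, continuing them indefinitely. Let $G_0$ count the steps before the first forced $j$-split. Let $G_i$ count the steps strictly between the $i$th forced $j$-split and the next.

These gaps are independent. The gaps $G_1,G_2,\dots$ are copies of one variable $G$, and $G_0$ is stochastically no larger. The variable $G+1$ is a sum of $\nu$ independent geometric variables with success probability $\theta$. Here $(\theta,\nu)=(\delta,p)$ in the cyclic scheme and $(\theta,\nu)=(\delta/p,1)$ in the uniform scheme. Hence
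$$\psi(t):=\mathbf E\,\alpha^{-tG}=\alpha^t\Big(\frac{\theta}{\alpha^t-1+\theta}\Big)^{\nu}\qquad\text{for }0\le t<b_\infty:=\frac{\log(1-\theta)}{\log\alpha},\tag{1}$$
with $b_\infty=\infty$ if $\theta=1$. In the cyclic scheme, Li's condition $\delta>1-\alpha$ says exactly that $b_\infty>1$. We define $b$ by
$$(1-\alpha)^{1-b}\,\psi(b)=1.\tag{2}$$

**Proposition 1.** *Equation (2) has a unique root in $(0,b_\infty)$. It satisfies*
$$\frac b{1-b}\le\frac{\delta}{p-\delta}\cdot\frac{\log(1-\alpha)}{\log\alpha},\qquad b<\frac\delta p,\qquad 2b<b_\infty .$$

The last inequality is the reason that leaf overlap is of lower order in the worst case.

## 3 Covariance Bounds

### 3.1 Test Points and the Main Result

Fix distinct points $x,\bar x\in(0,1)^p$. Distances and diameters use the sup norm, and $\eta$ is half the distance from $x$ to $\bar x$. A bar marks the counterpart at $\bar x$ of an object defined at $x$. We write $\|\cdot\|$ for the $L^2$ norm, $|R|$ for volume, and $\ell=\log s$.

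Constants $c,C$ may depend on $p,\alpha,k,\delta,\Lambda,x,\bar x$. We write $a\lesssim a'$ if $a\le\ell^Ca'$ for all large $s$, uniformly in $n\ge s$. We write $a\approx a'$ if this holds in both directions. A quantity is *negligible* if it is $O(s^{-K})$ for every $K$.

Call a tree *stable* under a given distribution if, for $y\in\{x,\bar x\}$ and almost every $z$ at distance at least $\eta$ from $y$,
$$\big|\mathbf E[T(y)\mid X_1=z]-\mathbf E\,T(y)\big|\le 1/s.\tag{3}$$
This is a weak form of the conclusion that Li draws from his splitting stability assumption [6, Proposition 6].

**Theorem 1.** *Let $\rho$ be the supremum of $|\operatorname{Corr}(\mathrm{RF}(x),\mathrm{RF}(\bar x))|$ over the distributions and trees of the stated kind that satisfy Assumptions 1–4.*

1. *For feature-only trees, $\rho\approx s^{-2b}$.*
2. *For double-sample trees, $\rho\approx s^{-b}+s/n$.*
3. *For stable feature-only trees in the cyclic scheme, if $\delta>1-\alpha$ and $n\le s^{3/2-b}$, then $\rho\approx(s/n)\,s^{-2b}$.*

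Since $b<1/2$, part 3 covers $s=n^\beta$ for all $\beta$ close to one, which is the regime of [6].

### 3.2 Hájek Projections

For a symmetric kernel $F$ of $s$ observations, put
$$\Pi F(z)=\sqrt s\,\big(\mathbf E[F\mid Z_1=z]-\mathbf EF\big).$$
Let $F_{(r)}$ be the degree-$r$ part of its Hoeffding decomposition [4]. Orthogonality gives
$$\operatorname{Cov}(UF,UF')=\sum_{r=1}^s\frac{\binom sr}{\binom nr}\,\mathbf E\big[F_{(r)}F'_{(r)}\big].$$
The $r$th coefficient is at most $(s/n)^r$, and the first expectation equals $\langle\Pi F,\Pi F'\rangle$. Therefore
$$\frac sn\|\Pi F\|^2\le\operatorname{Var}(UF)\le\frac sn\operatorname{Var}F,\tag{4}$$
$$\Big|\frac ns\operatorname{Cov}(UF,UF')-\langle\Pi F,\Pi F'\rangle\Big|\le\frac sn\|F\|\,\|F'\|.\tag{5}$$
The same decomposition shows that every symmetric statistic $\Gamma$ of the full sample satisfies
$$\operatorname{Var}\mathbf E[\Gamma\mid Z_1,\dots,Z_s]\le\frac sn\operatorname{Var}\Gamma.\tag{6}$$

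### 3.3 Upper Bounds

Let $N\in\{s,s/2\}$ be the number of estimation points, $\#R$ the number of them in $R$, and $\mu$ the law of $X$. Let $\mathcal E$ be the event that every axis-aligned box $R$ satisfies
$$|\#R-N\mu(R)|\le C\big(\ell\sqrt{N\mu(R)}+\ell^2\big).\tag{7}$$
For large $C$, the probability of $\mathcal E^c$ is negligible, even conditionally on $X_1$. To see this, apply Bernstein's inequality to the $O(s^{2p})$ boxes of a grid of mesh $1/s$. Every other box lies between two of these whose masses differ by $O(1/s)$.

**Proposition 2.** *Let $v$ be the last node on the path to $x$ with at least $\ell^6$ estimation points. Condition on the data and on the choice of estimation points, and suppose $\mathcal E$ holds. Then, for every fixed $c>0$ and $t<b_\infty$,*
$$\mathbf E_\xi\operatorname{diam}v\lesssim s^{-b},\qquad \mathbf P_\xi(\operatorname{diam}v\ge c)=O(s^{-t}).$$

Write $T(x)=m(x)+B+W$, where the conditional bias and the noise are
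$$B=\mathbf E_\xi\sum_iw_i(x)\big(m(X_i)-m(x)\big),\qquad W=\mathbf E_\xi\sum_iw_i(x)\big(Y_i-m(X_i)\big).$$
Let $q_s$ be the sum, over the two test points, of the probability that the point's leaf has diameter at least $\eta$. Proposition 2 gives
$$\|B\|\lesssim s^{-b},\qquad q_s=O(s^{-t})\quad\text{for every }t<b_\infty.\tag{8}$$

**Proposition 3.** *We have $\|W\|\le C$ and $0\le\langle\Pi W,\Pi\bar W\rangle\le\Lambda q_s$, and*
$$s/n\lesssim\operatorname{Var}\mathrm{RF}(x)\le Cs/n.\tag{9}$$
*For feature-only trees, moreover,*
$$\big|\operatorname{Cov}(\mathrm{RF}(x),\mathrm{RF}(\bar x))-\operatorname{Cov}(UB,U\bar B)\big|\le\Lambda q_s\,s/n.\tag{10}$$

By (9), it suffices to study
$$\Delta=\frac ns\operatorname{Cov}(\mathrm{RF}(x),\mathrm{RF}(\bar x)).$$
The three upper bounds now follow.

*Feature-only trees.* By (4), (10) and $2b<b_\infty$,
$$|\Delta|\le\|B\|\|\bar B\|+\Lambda q_s\lesssim s^{-2b}.$$

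*Double-sample trees.* Applying (5) to $B+W$ and $\bar B+\bar W$ gives
$$|\Delta|\le C\big(\|B\|+\|\bar B\|+q_s+s/n\big)\lesssim s^{-b}+s/n.$$

*Stable trees.* Every $z$ is at distance at least $\eta$ from one of the test points. By (3), one of $|\Pi B(z)|$ and $|\Pi\bar B(z)|$ is then at most $s^{-1/2}$. Since $b_\infty>1$, (5), (8) and (10) give
$$|\Delta|\lesssim s^{-1/2-b}+(s/n)s^{-2b}+s^{-1}.$$
The middle term dominates when $n\le s^{3/2-b}$.

### 3.4 Lower Bounds

From now on in this section, $X$ is uniform and $Y\in\{-1,1\}$. Relabel the coordinates so that the first coordinates $x_1$ and $\bar x_1$ differ. We build a tree in which two signs $\sigma,\bar\sigma$ determine on which side of each test point its leaf lies.

**Predetermined cuts.** For each $j$, take an increasing piecewise linear bijection of $[0,1]$ under which $x_j$ and $\bar x_j$ are images of multiples of $2^{-d_0}$. If $x_j\ne\bar x_j$, take nonadjacent multiples. For a large fixed $d_0$, the slopes can be made as close to one as we like.

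The first $d_0$ generations of cuts in coordinate $j$ are the images of the dyadic bisections. After that, an interval with $x_j$ or $\bar x_j$ as an endpoint is cut so that the part next to that endpoint has relative length
$$1-\alpha-1/\ell\quad\text{if }j=1,\qquad\qquad\alpha+1/\ell\quad\text{if }j\ge2.$$
Other intervals are bisected. For large $s$, every cut leaves relative length at least $\alpha+1/\ell$ on each side.

**The tree.** Each node splits along the forced coordinate, or along coordinate 2 if none is forced. It uses the predetermined cut if three conditions hold: its volume exceeds $\ell^5/s$, its ancestors used predetermined cuts, and Assumption 3 permits the cut. Otherwise it divides its estimation points as evenly as possible, cutting midway between two of them. Splitting stops below $2k$ points.

The hyperplane $\{z_1=x_1\}$ goes to the upper child if $\sigma=+1$ and to the lower child if $\sigma=-1$. The sign $\bar\sigma$ does the same for $\{z_1=\bar x_1\}$. All other hyperplanes go to the upper child.

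This tree satisfies Assumptions 2 and 3 almost surely. On $\mathcal E$, the count fraction at a predetermined cut is within $O(\ell^{-3/2})$ of the length fraction. So on $\mathcal E$, Assumption 3 never blocks such a cut.

*Remark.* One can avoid assigning hyperplanes by moving the two thresholds by $\pm e^{-s}$. This changes the predictions only on an event of negligible probability.

**Local predictions.** Let $\omega$ be the sequence of splitting coordinates along the path to $x$. Following the predetermined cuts, let $R^\sigma_\omega$ be the first box on that path with volume at most $\ell^5/s$. This box does not depend on the data.

For a set $S$ of observations, continue the tree from $R^\sigma_\omega$ using the points of $S$ in that box. Let $T^\sigma_\omega(S)$ be the resulting prediction at $x$, or $m(x)$ if the box has fewer than $k$ points. Put
$$A=\tfrac12\mathbf E_\omega(T^+_\omega+T^-_\omega),\qquad D=\tfrac12\mathbf E_\omega(T^+_\omega-T^-_\omega).$$
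Both take values in $[-1,1]$. Suppose we draw $\sigma$ before growing the tree, with conditional mean $g$ given the data. On $\mathcal E$, the prediction at $x$ averaged over $\sigma$ and the coins is
$$A+gD,\tag{11}$$
where $A$ and $D$ are evaluated on the estimation points.

Put $R_\omega=R^+_\omega\cup R^-_\omega$. Call a statistic *local at $x$ with size $a$* if it equals $\mathbf E_\omega F_\omega$, where each $F_\omega$ has standard deviation at most $a$ and depends only on the observations in $R_\omega$ and their indices. We also allow $\omega$ to be a pair of independent sequences, with $R_\omega$ the corresponding union. Fix $\gamma$ with $2b<\gamma<\min(1,b_\infty)$.

**Proposition 4.** *(a) If $F$ is local at $x$ with size $a$, and $\bar F$ is local at $\bar x$ with size $\bar a$, then $|\operatorname{Cov}(F,\bar F)|=O(s^{-\gamma}a\bar a)$.*

*(b) If $m(z)=z_1/2$ and $s/2\le|S|\le s$, then $\mathbf ED(S)\gtrsim s^{-b}$ and $\mathbf E\bar D(S)\gtrsim s^{-b}$.*

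It remains to choose the signs. Fix a closed cube $Q\subset[0,1]^p$ that meets no coordinate hyperplane through $x$ or $\bar x$. Let $\chi$ equal $1$ on one half of $Q$, $-1$ on the other half, and $0$ outside $Q$. For $r\in\{1,2\}$ define
$$g_r(S)=\ell^{-r}s^{-r/2}\sum_{e\subseteq S,\ |e|=r}\ \prod_{i\in e}\chi(X_i).$$

**Proposition 5.** *Let $m(z)=z_1/2$. Take the feature-only tree with $\sigma=\bar\sigma$, drawn with conditional mean $g_r$ clipped to $[-1,1]$. Then*
$$\Delta\ge\ell^{-C}(s/n)^{r-1}s^{-2b}-O(s^{-\gamma}).$$
*If $r=2$ and $b_\infty>1$, the tree is stable for large $s$.*

*Remark.* For $r=2$ the splits themselves are very stable. Since $\mathbf E[g_2\mid X_1]=0$, conditioning on $X_1$ changes the joint law of the splits in all nodes of volume above $\ell^5/s$ by a negligible amount in total variation. So demanding a larger stability exponent at those nodes cannot improve part 3 of Theorem 1.

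**Proposition 6.** *Consider the double-sample version of the tree.*

*(a) If $m(z)=z_1/2$, and $\sigma,\bar\sigma$ have conditional means $\bar A(\mathcal J)$ and $0$, then $\Delta\gtrsim s^{-b}$.*

*(b) If $m=0$, and $\sigma,\bar\sigma$ have conditional means $\bar D(\mathcal J)$ and $D(\mathcal J)$, then $\Delta\gtrsim s/n$.*

### 3.5 Wrapping Up

Section 3.3 proved the upper bounds of Theorem 1. Proposition 5 with $r=1$ gives the lower bound in part 1, and Proposition 6 gives it in part 2. For part 3, use Proposition 5 with $r=2$ and $\gamma\in(1/2+b,1)$. The error term is of lower order because $(s/n)s^{-2b}\ge s^{-1/2-b}$. This proves Theorem 1.

## 4 Heuristics and the Median Forest

The trees of Section 3.4 place a cut at the test point on purpose. The median forest does nearly the same thing whenever a covariate is held at its population median.

We use the construction of Duroux and Scornet [3], grown to one point per leaf. Each node chooses a coordinate uniformly at random and cuts at the sample median. The median observation is passed to neither child. We take $s=2^{L+1}-1$, so that each tree has depth $L$.

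To state the result, define a random dyadic box $\mathcal C\ni x$. Start from the unit cube. At each step, stop with probability $1/(2p-1)$. Otherwise bisect along a uniformly chosen coordinate in $\{2,\dots,p\}$ and keep the half containing $x$. Define $\bar{\mathcal C}\ni\bar x$ independently, and put
$$\kappa(x,\bar x)=\frac1{2\pi}\,\mathbf E\,\frac{|\mathcal C\cap\bar{\mathcal C}|}{\sqrt{|\mathcal C|\,|\bar{\mathcal C}|}}.$$
Both boxes equal the whole cube with probability $(2p-1)^{-2}$. At every distance, therefore,
$$\frac1{2\pi(2p-1)^2}\le\kappa(x,\bar x)\le\frac1{2\pi}.$$

**Theorem 2.** *Let Assumption 4 hold with $X$ uniform and $m\in C^2([0,1]^p)$. Let $x\ne\bar x$ satisfy $x_1=\bar x_1=1/2$, and suppose that none of their other coordinates is a dyadic rational. If $s\to\infty$ and $s/n\to0$, the median forest satisfies*
$$\operatorname{Cov}(\mathrm{RF}(x),\mathrm{RF}(\bar x))=\frac sn\Big(1-\frac1{2p}\Big)^{2L}\Big(\kappa(x,\bar x)\,\partial_1m(x)\,\partial_1m(\bar x)+o(1)\Big).$$
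*If both derivatives are nonzero, then $|\operatorname{Corr}(\mathrm{RF}(x),\mathrm{RF}(\bar x))|\approx s^{-2b}$ with $b=-\log_2(1-1/(2p))$.*

This $b$ solves (2) for the uniform scheme with $\delta=1$ and $\alpha=1/2$. So the median forest attains the rate of Theorem 1 at the limiting values of the parameters.

Li's heuristic approximates the correlation, up to logarithms, by $M(x,\bar x)/\sqrt{M(x,x)M(\bar x,\bar x)}$. For one-point leaves, $M(x,\bar x)=\mathbf E[K\bar K]$ with $K=\mathbf E[w_1(x)\mid X_1]$. The proof of Proposition 3 shows that this ratio is $\lesssim q_s$. By (14) below, $q_s$ is smaller than $s^{-2b}$ by a power of $s$. When both derivatives are nonzero, the heuristic therefore underestimates the correlation by a polynomial factor. The true correlation can also be negative, and its exponent does not improve with distance.

## 5 Conclusion

In the worst case, the dependence between distant estimates of an honest forest comes from shared splitting decisions. It decays with an exponent that tends to zero as the dimension grows. The two usual forms of honesty give different exponents. In the regime studied in [6], stability gains only the subsampling fraction.

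We have not determined the powers of $\log s$ in Theorem 1. That theorem concerns a fixed pair of points and the worst splitting rule, and Theorem 2 concerns points on a hyperplane. Neither identifies the rate for a typical pair of points under the CART rule.

## Appendix: Proofs

### Proof of Proposition 1

The function $h(t)=(1-\alpha)^{1-t}\psi(t)$ increases continuously from $1-\alpha$ to infinity on $[0,b_\infty)$. So the root exists and is unique.

In both schemes $\mathbf EG=p/\delta-1$. Jensen's inequality gives
$$1\ge(1-\alpha)^{1-b}\alpha^{-b(p/\delta-1)}.$$
This forces $b<1$ and rearranges to the first bound. The second bound follows because $\alpha<1/2$.

In particular $2b<1$, which proves the third bound if $b_\infty\ge1$. Otherwise put $t=b_\infty/2$ and $y=\alpha^t$, so that $1-\theta=y^2$. Then $\psi(t)=y(1+1/y)^\nu\ge1+y$, and
$$h(t)\ge(1-\alpha)^{1-t}+(1-\alpha)^{1-t}\alpha^t>(1-\alpha)+\alpha=1.$$
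Hence $b<t$. ∎

### Proof of Proposition 2

By regularity, $v$ has depth at most $C\ell$ and contains at most $\ell^6/\alpha$ estimation points. Fix a coordinate $j$. Let $P$ be the product, over the $j$-splits above $v$, of the fraction of estimation points retained.

We first show that the $j$th side of $v$ is at most $CP$. By (7), the count fraction and the mass fraction at each split above $v$ agree up to a factor $1+O(\ell^{-2})$. The density is bounded above and below, so each split shrinks the side being cut by a factor at most $1-c'$, for some $c'>0$. The density is also Lipschitz, so the mass fraction and the length fraction agree up to a factor $e^{O(w)}$, where $w$ is the length of that side. These lengths decrease geometrically. The product of all the error factors is therefore bounded, as required.

Let $i$ be the number of forced $j$-splits above $v$. Put $S_i=G_0+\dots+G_i$ and $u=2\ell^6/(\alpha s)$. At most $S_i$ splits above $v$ use other coordinates, and each retains a fraction at least $\alpha$. Hence
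$$P\le(1-\alpha)^i\qquad\text{and}\qquad P\le u\,\alpha^{-S_i}.\tag{12}$$
Take the geometric mean of these bounds with weights $1-b$ and $b$, and sum over the possible values of $i$. By (2),
$$\mathbf E_\xi P\le u^b\sum_{i\le C\ell}(1-\alpha)^{(1-b)i}\psi(b)^{i+1}\le C\ell\,u^b\lesssim s^{-b}.$$

If the $j$th side is at least $c$, then (12) shows that $i\le i_0$ for a constant $i_0$, and that $\alpha^{-S_{i_0}}\ge c/(Cu)$. For $t<t'<b_\infty$, Markov's inequality bounds the probability of this by $O(u^{t'}\psi(t')^{i_0+1})=O(s^{-t})$. Summing over $j$ finishes the proof. ∎

### Proof of Proposition 3

Put $\varepsilon_i=Y_i-m(X_i)$. By honesty, the errors of the estimation points are independent and centered, given the features and the tree. Hence $\|W\|^2\le\Lambda$, and (4) gives the upper bound in (9).

For the same reason, $\mathbf E[w_i\varepsilon_i\mid Z_1]=0$ for $i\ne1$. The weight $w_1$ does not depend on $Y_1$. Therefore
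$$\Pi W=\sqrt s\,\varepsilon_1K,\qquad K=\mathbf E[w_1(x)\mid X_1]\in[0,1].$$
By symmetry, $s\,\mathbf E[K\mathbf 1\{X_1\in O\}]$ is the expected total weight on a set $O$. If $O$ is the set of points at distance at least $\eta$ from $x$, this is at most the probability that the leaf of $x$ has diameter at least $\eta$. Every point is that far from $x$ or from $\bar x$. So $s\,\mathbf E[K\bar K]\le q_s$, which bounds $\langle\Pi W,\Pi\bar W\rangle$.

For the lower bound in (9), define
$$\mathcal H_u=\Big\{z\in[0,1]^p:\prod_j|z_j-x_j|\le u\Big\}.$$
For $u\le1/2$ its volume is at most $Cu\log^{p-1}(1/u)$. On $\mathcal E$ the leaf of $x$ has volume at most $u=C\ell^2/s$, so it lies in $\mathcal H_u$. Thus $s\,\mathbf E[K\mathbf 1\{X_1\in\mathcal H_u\}]\ge1/2$. By Cauchy–Schwarz,
$$s\,\mathbf EK^2\ge\frac1{4s\,\mu(\mathcal H_u)}\gtrsim1.$$
Hence $\|\Pi T(x)\|\ge\|\Pi W\|-\|B\|\gtrsim1$, and (4) applies.

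For a feature-only tree, $UB$ is a function of the features, and $UW$ is centered given the features. So the cross terms vanish. Write $UW=\sum_{i\le n}\hat w_i(x)\varepsilon_i$. Each observation belongs to a fraction $s/n$ of the subsamples, so $0\le\hat w_i\le s/n$. Separating the observations far from $x$ from those far from $\bar x$, as above, gives
$$0\le\operatorname{Cov}(UW,U\bar W)\le\Lambda\,\mathbf E\sum_i\hat w_i(x)\hat w_i(\bar x)\le\Lambda q_s\,s/n.\qquad∎$$

### Proof of Proposition 4

On $\mathcal E$ the box $R^\sigma_\omega$ has fewer than $\ell^6$ estimation points, so it lies inside the node $v$ of Proposition 2. Since the box does not depend on the data, both bounds of Proposition 2 hold for its diameter.

*(a)* We use Witsenhausen's theorem [13]. For independent pairs $(\zeta_i,\bar\zeta_i)$, it states that the maximal correlation between the vectors $(\zeta_i)_i$ and $(\bar\zeta_i)_i$ equals the largest maximal correlation of a single pair.

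Let $R,\bar R$ be disjoint sets of volume at most $u\le1/2$. Let $f,\bar f$ be functions of one observation that are constant when $X$ is outside $R,\bar R$ respectively. After subtracting these constants, $f\bar f=0$, so their covariance is $-\mathbf Ef\,\mathbf E\bar f$. Also $(\mathbf Ef)^2\le u\,\mathbf Ef^2$, which gives $(\mathbf Ef)^2\le2u\operatorname{Var}f$. So their correlation is at most $2u$ in absolute value. By Witsenhausen's theorem, the same holds for functions of all the observations in $R$ and in $\bar R$.

For independent $\omega,\bar\omega$, the sets $R_\omega$ and $\bar R_{\bar\omega}$ have volume at most $4\ell^5/s$. They are disjoint unless one of their boxes has diameter at least $\eta$, which has probability $O(s^{-\gamma})$. Use Cauchy–Schwarz on that event and the preceding bound off it. Averaging over $\omega,\bar\omega$ proves (a).

*(b)* Let $w$ be the length of the first side of $R^+_\omega$. We first show that $\mathbf E_\omega w\gtrsim s^{-b}$.

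The box is reached within $C\ell$ splits. After $d_0$ cuts in coordinate $j$, the value $x_j$ is an endpoint of its interval and remains one. Consider the node on the path after $d\le C\ell$ predetermined cuts, of which $i$ are in coordinate 1. Up to constant factors, its first side is $(1-\alpha)^i$ and its volume is $(1-\alpha)^i\alpha^{d-i}$. The margins $1/\ell$ cost only a constant because $d\le C\ell$.

All cuts in coordinate 1 are forced. Using the gaps for that coordinate, put
$$V_i=(1-\alpha)^i\alpha^{G_1+\dots+G_i},\qquad\tau=\min\{i:V_i\le1/s\}\le C\ell.$$
If the $(\tau+1)$th cut in coordinate 1 were above $R^+_\omega$, its node would have volume at most $CV_\tau<\ell^5/s$. This is impossible, so $w\ge c(1-\alpha)^\tau$.

By (2), the weights $(1-\alpha)^{1-b}\alpha^{-bg}\,\mathbf P(G=g)$ form a probability law. Let $\tilde{\mathbf E}$ denote expectation when $G_1,G_2,\dots$ are IID with this law. The likelihood ratio of the first $i$ gaps is $(1-\alpha)^iV_i^{-b}$, and $\tau$ is a bounded stopping time. Hence
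$$\mathbf E(1-\alpha)^\tau=\tilde{\mathbf E}V_\tau^b\ge cs^{-b}\,\tilde{\mathbf E}\alpha^{bG_\tau}\ge\frac{cs^{-b}}{\tilde{\mathbf E}\alpha^{-bG_\tau}}\ge\frac{cs^{-b}}{C\ell\,\psi(2b)/\psi(b)}.$$
The first inequality uses $V_{\tau-1}>1/s$, and the second is Jensen's. The third bounds $\alpha^{-bG_\tau}$ by $\sum_{i\le C\ell}\alpha^{-bG_i}$. Proposition 1 shows that $\psi(2b)$ is finite, so $\mathbf E_\omega w\gtrsim s^{-b}$.

Except with $\omega$-probability $O(s^{-\gamma})$, there are at least $d_0$ cuts in coordinate 1 above $R^+_\omega$, since otherwise $w\ge\alpha^{d_0}$. The first side then runs from $x_1$ to $x_1+w$. The part of the box with $z_1<x_1+w/(2\ell^5)$ contains at most $1/2$ a point in expectation. The box has volume at least $\alpha\ell^5/s$, so it contains at least $k$ points with probability $1-o(1)$.

With probability at least $1/3$, therefore, the box has at least $k$ points and all of them lie at least $w/(2\ell^5)$ to the right of $x_1$. No point of the box lies to the left of $x_1$. It follows that
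$$\mathbf E\,\mathbf E_\omega T^+_\omega(S)-m(x)\ge\frac{\mathbf E_\omega w}{12\ell^5}-O(s^{-\gamma})\gtrsim s^{-b}.$$
The same argument bounds $m(x)-\mathbf E\,\mathbf E_\omega T^-_\omega(S)$ from below, and it also applies at $\bar x$. ∎

### Proof of Proposition 5

By Hoeffding's inequality, $|\sum_{i\in S}\chi(X_i)|\le\ell\sqrt s$ outside an event of negligible probability. In that case $|g_1|,|g_2|\le1$. By (11), the kernels at $x$ and $\bar x$ are $A+g_rD$ and $\bar A+g_r\bar D$, up to negligible errors in $L^2$. The same is true conditionally on $X_1$. By (4), these errors have a negligible effect on $\Delta$.

A box that contains $x$ and meets $Q$ has volume bounded below. So for large $s$, none of the boxes $R^\sigma_\omega$ or $\bar R^\sigma_\omega$ meets $Q$. The kernels $A,D,\bar A,\bar D$ therefore ignore the observations in $Q$. Since $\int\chi=0$, any product of these kernels and factors $\chi(X_i)$ has mean zero if some index $i$ appears in exactly one factor. Consequently,
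$$\operatorname{Cov}\big(U(A+g_rD),\,U(\bar A+g_r\bar D)\big)=\operatorname{Cov}(UA,U\bar A)+\mathbf E\big[U(g_rD)\,U(g_r\bar D)\big].$$

By (4), $UA$ and $U\bar A$ are local with size $\sqrt{s/n}$. So the first term is $O(s^{-\gamma}s/n)$. The second term is the average, over pairs of subsamples $S,S'$, of
$$\ell^{-2r}s^{-r}|Q|^r\sum_{e\subseteq S\cap S',\ |e|=r}\mathbf E\big[D(S\setminus e)\,\bar D(S'\setminus e)\big].$$
By Proposition 4, each expectation here is at least $\ell^{-C}s^{-2b}-O(s^{-\gamma})\gtrsim s^{-2b}$. The average number of sets $e$ is $\binom sr^2/\binom nr\ge cs^{2r}/n^r$. So the second term is $\gtrsim(s/n)^rs^{-2b}$, which proves the bound on $\Delta$.

Now let $r=2$ and $b_\infty>1$. Every monomial of $g_2$ contains an index other than 1, so $\mathbf E[g_2D\mid X_1]=0$. It remains to check (3) for $A=\mathbf E_\omega A_\omega$, where $A_\omega=(T^+_\omega+T^-_\omega)/2$.

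Let $z$ be at distance at least $\eta$ from $x$. Proposition 2 with $t>1$ gives $\mathbf P_\omega(z\in R_\omega)=o(1/s)$. The function $z'\mapsto\mathbf E[A_\omega\mid X_1=z']$ is constant outside $R_\omega$, and it is everywhere within $\operatorname{diam}R_\omega$ of $m(x)$. So for $z\notin R_\omega$,
$$\big|\mathbf E[A_\omega\mid X_1=z]-\mathbf EA_\omega\big|\le2|R_\omega|\operatorname{diam}R_\omega.$$
The average of the right side over $\omega$ is $\lesssim s^{-1-b}$. This proves (3) at $x$, and the proof at $\bar x$ is the same. ∎

### Proof of Proposition 6

As before, we may use (11) everywhere at negligible cost. For a kernel of $(\mathcal I,\mathcal J)$, the operator $U$ averages over ordered pairs of disjoint sets of size $s/2$.

*(a)* The two estimates are $UA+U[D(\mathcal I)\bar A(\mathcal J)]$ and $U\bar A$. Fix one pair $(\mathcal I,\mathcal J)$ and put
$$\Gamma=\mathbf E\big[U\bar A-\mathbf E\bar A\mid Z_i,\ i\in\mathcal I\cup\mathcal J\big].$$
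By symmetry $\mathbf E[\bar A(\mathcal J)\Gamma]=\operatorname{Var}(U\bar A)$, so the covariance of the estimates equals
$$\operatorname{Cov}(UA,U\bar A)+\mathbf ED\cdot\operatorname{Var}(U\bar A)+\operatorname{Cov}\big(D(\mathcal I),\,\bar A(\mathcal J)\Gamma\big).$$
The middle term is $\gtrsim s^{-b}s/n$, by Proposition 4(b) and (9).

Write $\Gamma=\mathbf E_\omega\Gamma_\omega$, where $\Gamma_\omega$ is defined from $\bar A_\omega$ in the same way. It depends only on the observations in $\bar R_\omega$, and (4) and (6) give $\|\Gamma_\omega\|\le s/n$. Hence $\bar A(\mathcal J)\Gamma$ is local at $\bar x$ with size $s/n$. By Proposition 4(a), the first and third terms are $O(s^{-\gamma}s/n)$. This proves (a).

*(b)* The two estimates are now $UA+H$ and $U\bar A+H$. They contain the same term $H$, because exchanging the halves gives
$$H=U\big[D(\mathcal I)\bar D(\mathcal J)\big]=U\big[\bar D(\mathcal I)D(\mathcal J)\big].$$
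Given the features, the responses are independent fair signs. The statistics $UA$ and $U\bar A$ are linear in these signs with nonnegative coefficients. The statistic $H$ is a quadratic form with no diagonal terms. So the covariance of the estimates is at least $\mathbf EH^2$.

Let $\phi(z)=\operatorname{sign}(z_1-x_1)$ on the part of $\mathcal H_{\ell^5/s}$ at distance less than $\eta$ from $x$, and let $\phi=0$ elsewhere. Then $\phi\bar\phi=0$ and $\|\phi\|^2,\|\bar\phi\|^2\lesssim1/s$. Define
$$\Phi=\sum_{i\ne i'}Y_iY_{i'}\,\phi(X_i)\,\bar\phi(X_{i'}),$$
so that $\mathbf E\Phi^2=n(n-1)\|\phi\|^2\|\bar\phi\|^2\lesssim(n/s)^2$.

Write $D(\mathcal I)=\sum_{i\in\mathcal I}d_iY_i$, where $\sum_i|d_i|\le1$. With probability $1-o(1)$ over $\omega$ and the features, each box $R^\pm_\omega$ has at least $k$ points, lies on its own side of $x_1$, and has diameter less than $\eta$. Hence
$$\mathbf E\sum_id_i\phi(X_i)=1-o(1),\qquad\mathbf E\sum_id_i\bar\phi(X_i)=o(1).$$
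The analogous statements hold for $\bar D$. The halves are independent, so $\mathbf E[H\Phi]=1+o(1)$. By Cauchy–Schwarz, $\mathbf EH^2\gtrsim(s/n)^2$. ∎

### Proof of Theorem 2

Put $\lambda=1-1/(2p)$. Let $\omega$ be the sequence of coordinates along the path to $x$, extended indefinitely. Let $n_j(d)$ count the occurrences of $j$ among its first $d$ terms.

*Step 1: side lengths.* A node at depth $d$ has $2a_d-1$ points, where $a_d=2^{L-d}$. Given the earlier splits, these points are IID uniform in the node. So the relative positions of the cuts along a path are independent variables $\beta_d\sim\mathrm{Beta}(a_d,a_d)$, and the final point is uniform in its leaf.

For $d<L$, the density of $\beta_d$ is at most $C\sqrt{a_d}$. Its variance is $O(1/a_d)$. The moment $\mathbf E\beta_d^{-1}$ is finite for $a_d=2$, and $\mathbf E\beta_d^{-2}$ is bounded for $a_d\ge4$. Hence, for fixed $r\ge1$,
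$$\mathbf E\big(2\max(\beta_d,1-\beta_d)\big)^r\le1+C_ra_d^{-1/2},\qquad\mathbf E\big(2\min(\beta_d,1-\beta_d)\big)^{-1}\le1+Ca_d^{-1/2}.$$
The errors are summable. For fixed $\omega$, the length $h_j(d)$ of the $j$th side at depth $d$ therefore satisfies
$$\mathbf E\big(2^{n_j(d)}h_j(d)\big)^r\le C_r,\qquad\mathbf E\big(2^{n_j(d)}h_j(d)\big)^{-1}\le C.\tag{13}$$
This holds whichever child is chosen at each step.

*Step 2: reduction to the bias.* Choose $r$ with $2^{-r}<1/(4p)$. By (13) and Markov's inequality,
$$q_s\le C\Big(1-\frac{1-2^{-r}}p\Big)^L,\qquad\text{where }\ 1-\frac{1-2^{-r}}p<\lambda^2.\tag{14}$$
Also $\|B\|\le C\sum_j\mathbf E_\omega2^{-n_j(L)}\le C\lambda^L$. The proof of Proposition 3 applies unchanged to the median forest, so (9) and (10) hold. By (5), (10) and $s/n\to0$, it suffices to find the limit of $\lambda^{-2L}\langle\Pi B,\Pi\bar B\rangle$.

Let $X^*$ be the point in the leaf of $x$, and put
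$$F_{j,\omega}=2^{n_j(L)}(X_j^*-x_j).$$
By (13), these variables are bounded in $L^4$, uniformly in $\omega$ and $L$. Let $\tilde{\mathbf E}_j$ average over IID sequences $\omega$ in which $j$ has probability $1/(2p-1)$ and each other coordinate has probability $2/(2p-1)$. The likelihood ratio of the first $L$ terms is $\lambda^{-L}2^{-n_j(L)}$. Taylor expansion gives
$$\lambda^{-L}B=\sum_j\partial_jm(x)\,\tilde{\mathbf E}_jF_{j,\omega}+o(1)\quad\text{in }L^2.\tag{15}$$
Indeed, the remainder in $B$ has norm at most $C\sum_j\mathbf E_\omega4^{-n_j(L)}\le C(1-3/(4p))^L=o(\lambda^L)$.

Fix $j$ and a typical $\omega$ under $\tilde{\mathbf E}_j$. Every coordinate occurs infinitely often. Since $1/(2p-1)\le1/3$, we also have $n_j(d)\le0.4d$ for all large $d$.

*Step 3: only the top of the tree matters away from $x$.* Fix a neighborhood $O$ of $x$. Choose a fixed depth $d$, beyond the first occurrence of coordinate 1, such that the node at depth $d$ lies in $O$ except with probability $O(e^{-cs})$. This is possible because the first $d$ cuts concentrate at their midpoints.

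Let $\mathcal F$ record the first $d$ splits, the indices of the points in that node, and the positions of all other points. Let $F$ be a symmetric function of the features that is bounded in $L^4$, and put $F^\perp=F-\mathbf E[F\mid\mathcal F]$. If $\phi$ vanishes on $O$ and $\|\phi\|=1$, then
$$\langle\Pi F^\perp,\phi\rangle=s^{-1/2}\,\mathbf E\Big[F^\perp\sum_i\phi(X_i)\Big].$$
On the event that the node lies in $O$, the sum is $\mathcal F$-measurable, so this event contributes zero. By Hölder's inequality its complement contributes $O(\sqrt s\,e^{-cs/4})$. Hence
$$\Pi F-\Pi\,\mathbf E[F\mid\mathcal F]\to0\quad\text{in }L^2(O^c).\tag{16}$$

*Step 4: the coordinates $j\ge2$.* Since $x_j$ is not dyadic, the endpoints of the $j$th side at depth $d$ are within $\zeta=O_{\mathbf P}(s^{-1/2})$ of those of a fixed dyadic interval. Make a second run that follows $x_j$ from that dyadic interval. Use the same $\beta_d,\beta_{d+1},\dots$ and the same relative position of the final point. Let $F^0$ be the resulting value of $F_{j,\omega}$. It is independent of $\mathcal F$ and bounded in $L^4$.

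While the two runs choose the same children, their endpoints stay within $\zeta$ of each other. They can separate only if a cut of the second run falls within $\zeta$ of $x_j$. Fix $K>0$. By Step 1, the probability that a $j$-cut at depth $i$ falls within $Ks^{-1/2}$ of $x_j$ is at most
$$CKs^{-1/2}\sqrt{a_i}\;2^{n_j(i)}\le CK\,2^{-i/2+n_j(i)}.$$
This bound is summable in $i$. For each fixed $i$ the probability tends to zero, because that cut converges to a dyadic rational. By dominated convergence, and since $K$ is arbitrary, the runs stay together with probability $1-o(1)$.

On that event $|F_{j,\omega}-F^0|\le2^{n_j(L)}\zeta=o_{\mathbf P}(1)$. The $L^4$ bounds upgrade this to convergence in $L^2$. So $\mathbf E[F_{j,\omega}\mid\mathcal F]$ is within $o(1)$ of a constant in $L^2$. By (16), $\Pi F_{j,\omega}\to0$ in $L^2(O^c)$.

*Step 5: the coordinate $j=1$.* Let $v$ be the first node on the path that is split in coordinate 1. Let $t$ be its threshold, and put $\sigma=\operatorname{sign}(1/2-t)$. Consider the modified path that takes the side of $t$ containing $x$, and afterwards always keeps the part adjacent to $t$ when coordinate 1 is cut. In the other coordinates it follows $x$. Let $X'$ be its final point, and put $F'=2^{n_1(L)}(X_1'-t)$.

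We have $|t-1/2|=O_{\mathbf P}(2^{-L/2})$. By (13), the reciprocal of the first side of the modified leaf is $O_{\mathbf P}(2^{0.4L})$. So that leaf contains $x$ with probability $1-o(1)$, and $F_{1,\omega}-F'\to0$ in $L^2$.

Step 3 applies equally to the modified path. Along it, each later cut in coordinate 1 retains an independent fraction with mean $1/2$, and the final point is uniform in the leaf. Therefore
$$\mathbf E[F'\mid\mathcal F]=\frac\sigma2\,2^{n_1(d)}h_1(d)=\frac\sigma2+o(1)\quad\text{in }L^2.$$

It remains to compute $\Pi\sigma$. The node $v$ is determined by coordinates $2,\dots,p$ of the data. It converges to a dyadic box $\mathcal C_\omega$, which under $\tilde{\mathbf E}_1$ has the law of $\mathcal C$. It contains an odd number $M\sim s|\mathcal C_\omega|$ of points.

The variable $-\sigma$ is the majority of $M$ independent fair signs, which record on which side of $1/2$ each of these points lies. Given one of the signs, the mean of the majority is that sign times the probability that the others tie. This probability is asymptotic to $\sqrt{2/(\pi M)}$. Bounded convergence and (16) now give
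$$\Pi F_{1,\omega}\to\varphi_\omega\ \text{ in }L^2(O^c),\qquad\varphi_\omega(z)=-\frac{\operatorname{sign}(z_1-1/2)\,\mathbf 1\{z\in\mathcal C_\omega\}}{\sqrt{2\pi|\mathcal C_\omega|}}.$$

*Step 6: conclusion.* By (15) and dominated convergence over $\omega$, the functions $\lambda^{-L}\Pi B$ converge to $\partial_1m(x)\,\tilde{\mathbf E}_1\varphi_\omega$ in $L^2$ outside every neighborhood of $x$. They are bounded in $L^2$, so they also converge weakly on the whole cube. The same holds at $\bar x$.

Divide the cube into the ball of radius $\eta$ around $x$ and its complement. On each part, one of the two sequences converges strongly and the other weakly. Hence
$$\lambda^{-2L}\langle\Pi B,\Pi\bar B\rangle\to\partial_1m(x)\,\partial_1m(\bar x)\,\big\langle\tilde{\mathbf E}_1\varphi_\omega,\tilde{\mathbf E}_1\bar\varphi_\omega\big\rangle=\partial_1m(x)\,\partial_1m(\bar x)\,\kappa(x,\bar x).$$
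The statement about the correlation follows from (9). ∎
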